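# Insensitivity and Optimality in Large-Scale Load Balancing with Random Probing and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The LL($d$) policy assigns each job to the server with the least work among $d$ random servers. Hellemans and Van Houdt found, by the cavity method, that a memory of idle servers acts on this policy as a reduction of the arrival rate. A finite memory of this kind therefore leaves the mean waiting time infinite for sufficiently heavy-tailed job sizes. We determine what can be achieved if the memory may also hold busy servers, whose workloads are known to the dispatcher. We consider $N$ FCFS servers, Poisson arrivals of rate $\lambda N$, i.i.d. job sizes and a fixed load $\rho<1$, and let $N\to\infty$.

One id suffices for exact insensitivity of the mean. If the server of the previous job is added to the $d$ random candidates, the limiting response time distribution has mean $\frac1\lambda\int_0^\rho\frac{dx}{1-x^d}$ for every job size distribution.

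We also find the optimal limiting waiting time distribution among policies that store $o(N)$ ids, learn ids only from $d$ random probes per job, and assign a job to a probed or stored server without seeing its size. Storing the $A$ least loaded candidates comes within $O(1/A)$ of this distribution. Its mean is nonincreasing in the convex order of the job sizes, so deterministic jobs are the worst case. In heavy traffic, one id is optimal up to an additive constant.

No independence ansatz is assumed. The mean waiting times of the finite systems obey the same limits if the job sizes have a finite moment of some order above one.

## 1 Introduction

A dispatcher in a large cluster can usually inspect only a few servers per job. Under the LL($d$) policy it probes $d$ servers at random and selects the one with the least remaining work. The large-scale limit of this policy was established in [3] and analyzed in [6]. With first-come first-served (FCFS) servers its performance depends strongly on the job size distribution, because all $d$ probed servers may be occupied by long jobs.

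Hellemans and Van Houdt [7] equipped the dispatcher with a memory for the ids of idle servers. In their cavity analysis, the response time is that of the system without memory at arrival rate $\lambda\pi_0^{1/d}$, where $\pi_0$ is the probability that the memory is empty. For each of their schemes $\pi_0$ depends on the job sizes only through the load. The sensitivity of LL($d$) is therefore inherited. For Pareto job sizes with shape at most $1+1/d$, the mean waiting time stays infinite with any finite memory. Moreover, if idle servers are found by probing and job sizes are exponential with mean one, the mean waiting time grows as $\frac1{d-1}\log\frac1{1-\lambda}$ in heavy traffic, just as without memory [7, 8].

This paper asks how far these results can be improved with the same random probes, if the dispatcher may also store busy servers and knows their workloads. All our results concern Poisson arrivals, i.i.d. job sizes, FCFS service and the limit $N\to\infty$ at a fixed load $\rho<1$.

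Our first result is an example. Let the dispatcher store only the id of the server that received the previous job, and treat that server as an extra candidate. The limiting response time distribution then has mean
$$
\mathbb E[R]=\frac1\lambda\sum_{n=0}^\infty\frac{\rho^{dn+1}}{1+nd}\tag{1}
$$
for **every** job size distribution, including those with infinite variance (Theorem 1). The formula of [6] for LL($d$) has $d-1$ in place of $d$ in the denominator, and requires exponential job sizes.

Our second result is a sharp lower bound. It applies to all policies that store $o(N)$ ids, obtain ids only by random probing, and send each job to a probed or stored server without seeing its size. For every load and job size distribution we give an explicit waiting time distribution that no such policy improves on in the limit (Theorem 2). Storing the $A$ least loaded candidates attains it up to an error $O(1/A)$ (Theorem 3). The optimal mean can only decrease when job sizes become more variable in the convex order (Corollary 1). Thus variability can be arbitrarily harmful with a memory of idle servers, has no effect on the mean when the previous destination is remembered, and is beneficial when memory is used optimally.

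For a fixed job size distribution with mean one, both (1) and the optimum equal $\frac1d\log\frac1{1-\lambda}+O(1)$ as $\lambda\to1$ (Theorem 4). Seeing the size of the arriving job does not improve the constant $1/d$ (Proposition 4).

The two dispatching rules have a history. Remembering the least loaded candidates was proposed in [13, 14] for queue lengths and unit balls, and the fluid limit for exponential job sizes is proved in [12]. For $d=1$, the process studied in [10] keeps, up to ties, the bin that received the last ball. That paper also proves an $O(\log N)$ gap for a variant with light-tailed weights. Filling sampled servers up to a common level, which is in effect what a large memory does, is the idea of batch-filling [16]. The threshold $d(1-\rho)=1$ for vanishing waiting appears in [1, 7]. Insensitive load balancing is known for processor sharing servers [2], but we are not aware of an earlier counterpart of (1) for FCFS servers with non-vanishing waiting.

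The closest lower bound is that of Gamarnik, Tsitsiklis and Zubeldia [5]. They show that the delay of symmetric policies with $O(\log N)$ bits of memory and a linear message rate stays above some positive constant. Our bound is exact and allows much more memory, but our model of communication is narrower. In particular, it excludes messages by which idle servers announce themselves. Such messages can give smaller delays [4, 7].

Section 2 describes the model and Section 3 the two memory schemes. Section 4 proves the facts that replace the cavity ansatz. Section 5 contains the main theorems. Section 6 gives a numerical example, Section 7 treats heavy traffic, and Section 8 concludes.

## 2 Model Description

Each of $N$ servers works at unit rate through its own FCFS queue. Jobs reach a single dispatcher as a Poisson process of rate $\lambda N$ and are assigned on arrival. Their sizes are i.i.d. copies of a random variable $S>0$ with cdf $G$, and $\rho=\lambda\mathbb E[S]<1$. An integer $d\ge1$ is fixed. A bar denotes a complementary cdf, and $x\wedge y=\min(x,y)$.

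### 2.1 Probing policies

Under a *probing policy* the dispatcher stores a set of server ids and handles each arrival in three steps.

1. It probes $d$ servers, drawn independently and uniformly at random.
2. It assigns the job to a probed or stored server.
3. It keeps some of the probed and stored servers in memory and forgets the rest.

Decisions may be randomized and may use the whole past, including all current workloads. They may not use future input, and step 2 may not use the size of the arriving job. We consider policies in a stationary regime, meaning that the workloads are finite and jointly stationary with the memory and the input. The numbering of the servers plays no role. By PASTA, arrivals see the stationary distribution.

Let $W_N$ be the stationary waiting time and $H_N$ its cdf. Let $r_N(w)$ be the random fraction of servers with workload above $w$. The workload $V_N$ of a uniformly chosen server has complementary cdf $\bar F_N(w)=\mathbb E[r_N(w)]$. With $S$ the size of the job that waits $W_N$, put
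$$
q_N(w)=\mathbb P(W_N\le w<W_N+S).
$$
We use the following standard level crossing identity.

**Lemma 1.** *For every probing policy and $w\ge0$,*
$$
\bar F_N(w)=\lambda\,\mathbb E\big[S\wedge(W_N+S-w)^+\big]=\lambda\int_w^\infty q_N(y)\,dy.\tag{2}
$$
*In particular, $\bar F_N(0)=\rho$ and $\bar F_N$ is $\lambda$-Lipschitz.*

*Proof.* A server has workload above $w$ at time $t$ exactly when a job it received by time $t$ is in service at time $t+w$. A job with waiting time $W$ and size $S$ has this property for a set of times $t$ of length $S\wedge(W+S-w)^+=\int_w^\infty 1\{W\le y<W+S\}\,dy$. Little's law gives (2). ∎

### 2.2 LL($d$) with a memory of idle servers

For the schemes of [7], the cavity method gives $\mathbb P(W>w)=\pi_0\bar F(w)^d$, where
$$
\bar F(w)=\rho-\lambda\int_0^w\big(1-\pi_0\bar F(u)^d\big)\bar G(w-u)\,du .
$$
Dropping the term with $\pi_0$ shows that $\bar F(w)\ge\lambda\mathbb E[(S-w)^+]$. Hence
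$$
\mathbb E[W]\ge\pi_0\int_0^\infty\big(\lambda\mathbb E[(S-w)^+]\big)^d\,dw.\tag{3}
$$
With finite memory $\pi_0>0$, also when idle servers send messages. The right side of (3) is then infinite for Pareto job sizes with shape in $(1,1+1/d]$. We use these cavity formulas only for comparison.

## 3 Remembering Busy Servers

In both schemes below, a job joins a server with the least workload among the probed and the stored servers.

### 3.1 Previous Destination (PD)

The memory has size $A=1$ and holds the server that received the most recent job.

### 3.2 Least Loaded Retention (LLR)

The memory has a fixed size $A\ge1$. After the job has been added, the dispatcher keeps the $A$ least loaded of the probed and stored servers. This is the rule of [13, 14], applied to workloads.

### 3.3 Common properties

Number the jobs in order of arrival. Let job $k$ have waiting time $W_k$ and size $S_k$, and let $Y_k$ be the least workload among its probes. In both schemes, the memory left by job $k$ contains a server with workload at most $W_k+S_k$. Therefore
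$$
W_{k+1}\le Y_{k+1}\wedge(W_k+S_k).\tag{4}
$$

**Remark 1.** Both schemes need the workloads of the stored servers. It suffices to keep with each id the time at which that server will run empty, and to update this time after an assignment, from the job size or from a reply of the server. PD can instead query its stored server at each arrival. Throughout, $d$ counts only the random probes.

## 4 The Large-Scale Limit

In this section the policy is PD or LLR, $A$ is fixed and $N>A$. As in Shneer and Stolyar [15], whose policies have no memory, we use monotonicity and work conservation to compare the stationary system with one that starts empty. A variance bound lets us do so without identifying the transient mean field limit, so no averaging over the fast memory process is needed.

List the workloads in a vector $X(t)\in[0,\infty)^N$ whose first $A$ positions belong to the stored servers. Between arrivals each coordinate decreases at unit rate until it reaches zero. An arrival carries a size $s$ and $d$ uniform positions. Let $J$ consist of these positions and $1,\dots,A$. The update is as follows.

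- Sort the coordinates in $J$ increasingly.
- Add $s$ to coordinate $1$.
- For LLR only, sort the coordinates in $J$ again.

Sorting merely renumbers the servers, which is harmless because the probes are uniform. All these operations preserve the coordinatewise order, and the waiting time $\min_{i\in J}X_i$ is nondecreasing in $X$.

Let $X^0$ be the process started empty at time $0$, and let $b_N(t)$ be its expected fraction of busy servers. By monotonicity, $X^0(t)$ is stochastically increasing in $t$. Completed work cannot exceed arrived work, so $\int_0^Tb_N(t)\,dt\le\rho T$ for all $T$. Hence $b_N(t)\le\rho$.

### 4.1 Stability

**Proposition 1.** *The process $X$ has a unique stationary distribution. A stationary version can be driven by the same input as $X^0$, with $X^0(t)\le X(t)$ for all $t\ge0$.*

*Proof.* We use the construction of Loynes [11]. Extend the input to all real times, and let $X(t)\in[0,\infty]^N$ be the increasing limit, as $T\to\infty$, of the systems started empty at time $-T$. The update rules are continuous, so $X$ is a stationary solution of the same recursion, and it dominates $X^0$. We must show that it is finite.

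The number of finite coordinates of $X(t)$ does not depend on $t$. As the input is ergodic, this number is almost surely constant. It is not zero, because the expected fraction of positive coordinates is $\lim_Tb_N(T)\le\rho$. So, given the past, each job probes a finite coordinate with probability at least $1/N$. By (4),
$$
\mathbb P(W_{k+1}=\infty)\le(1-1/N)\,\mathbb P(W_k=\infty).
$$
The stationary waiting time $W$ is therefore finite almost surely.

Waiting times in $X^0$ are at most those in $X$. By the count in Lemma 1, the expected fraction of coordinates of $X^0(t)$ above $w$, averaged over $t\in[0,T]$, is at most $\lambda\mathbb E[S\wedge(W+S-w)^+]$. Letting $T\to\infty$ gives the same bound for $X(0)$. The bound tends to zero as $w\to\infty$, so $X(0)$ is finite.

Finally, a long enough period without arrivals empties the system from any state. Every stationary distribution thus gives positive mass to the empty state. Since distinct ergodic stationary distributions are mutually singular, there is only one. ∎

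### 4.2 Concentration of the workloads

**Proposition 2.** *For every $w\ge0$, $\ \mathbb E|r_N(w)-\bar F_N(w)|\to0$ as $N\to\infty$.*

*Proof.* Let $\varphi$ be $1$-Lipschitz and constant on $[h,\infty)$, and put $Z(x)=\frac1N\sum_i\varphi(x_i)$. Then $|Z(x)-Z(y)|\le\frac1N\|x\wedge h-y\wedge h\|_1$.

*Step 1: concentration at a fixed time $T$.* If two trajectories $x$ and $y$ receive the same input, then
$$
\|x(t)\wedge(T+h-t)-y(t)\wedge(T+h-t)\|_1
$$
is nonincreasing in $t\le T$. Indeed, sorting commutes with truncation and does not increase $\ell^1$ distances. The other two operations act on truncated coordinates by $1$-Lipschitz maps, because
$$
(v+s)\wedge L=((v\wedge L)+s)\wedge L,\qquad (v-\tau)^+\wedge(L-\tau)=((v\wedge L)-\tau)^+\quad(\tau\le L).
$$
One extra arrival in $[0,T]$ changes at most $A+d$ coordinates when it occurs. It therefore changes $Z(X^0(T))$ by at most $(A+d)(T+h)/N$.

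The Poincaré inequality [9, Theorem 18.7] states that a square integrable function $f$ of a Poisson process with intensity measure $\mu$ satisfies $\operatorname{Var}f\le\int\mathbb E[(D_zf)^2]\,\mu(dz)$, where $D_zf$ is the change in $f$ caused by adding the point $z$. The marked arrivals in $[0,T]$ have total intensity $\lambda NT$, so
$$
\operatorname{Var}Z(X^0(T))\le\lambda T(A+d)^2(T+h)^2/N.\tag{5}
$$

*Step 2: the busy fraction approaches $\rho$.* We claim that
$$
\lim_{T\to\infty}\liminf_{N\to\infty}b_N(T)=\rho.\tag{6}
$$
Let $W^0(t)$ be the waiting time of a job arriving to $X^0$ at time $t$. It is stochastically increasing in $t$. Fix $c>0$ and $T>1+c+c^2$, and put $p=(1-\rho)/2$.

Apply (5) with $\varphi(v)=v\wedge1$ at time $T-c/N$, and recall that $b_N\le\rho$. With probability tending to one, at least $pN$ servers have workload at most $1$ at that time. Given this, one of these servers is probed during $(T-c/N,T)$ with probability at least $1-e^{-\lambda cp}$. The job that probes it waits at most $1$ plus the work that arrived earlier in this interval. By (4), $W^0(T)$ is then at most $1$ plus all the work that arrives in the interval. This work has mean $\rho c$, so Markov's inequality gives
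$$
\liminf_N\mathbb P\big(W^0(T)\le1+c^2\big)\ge1-e^{-\lambda cp}-1/c .
$$
A job that arrives before $T-1-c-c^2$ and waits at most $1+c^2$ receives at least $S\wedge c$ units of service by time $T$. Hence
$$
Tb_N(T)\ge\int_0^Tb_N(t)\,dt\ge\lambda(T-1-c-c^2)\,\mathbb P\big(W^0(T)\le1+c^2\big)\,\mathbb E[S\wedge c].
$$
Divide by $T$ and let $N$, then $T$, then $c$ tend to infinity. This proves (6).

*Step 3: comparison with the stationary system.* Couple $X^0\le X$ as in Proposition 1. A position $i>A$ is not probed during $(T,T+h]$ with probability at least $e^{-\lambda dh}$, independently of both states at time $T$. On this event, the time in $[T,T+h]$ during which $X_i>0=X_i^0$ equals $X_i(T)\wedge h-X^0_i(T)\wedge h$. On the other hand, the expected time with $X_i>0=X^0_i$, summed over all $i$, is $N\int_T^{T+h}(\rho-b_N(t))\,dt$. Therefore
$$
\mathbb E\big|Z(X(T))-Z(X^0(T))\big|\le\frac{Ah}N+he^{\lambda dh}\big(\rho-b_N(T)\big).
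$$
Combine this with (5) and (6), letting first $N$ and then $T$ tend to infinity. We obtain $\mathbb E|Z(X)-\mathbb E Z(X)|\to0$ in stationarity.

Now take $\varphi(v)=(v-w)^+\wedge\varepsilon$. Then $r_N(w+\varepsilon)\le Z(X)/\varepsilon\le r_N(w)$, and by Lemma 1 the two outer terms differ by at most $\lambda\varepsilon$ in mean. Thus $\limsup_N\mathbb E|r_N(w)-\bar F_N(w)|\le2\lambda\varepsilon$ for every $\varepsilon>0$. ∎

### 4.3 Tails of the waiting time

To pass from distributions to the means of the finite systems we use the condition
$$
\mathbb E[S^{1+\delta}]<\infty\quad\text{for some }\delta>0.\tag{M}
$$

**Proposition 3.** *The sequence $(W_N)$ is tight. Under (M), moreover,*
$$
\lim_{v\to\infty}\ \sup_A\ \limsup_{N\to\infty}\mathbb E[(W_N-v)^+]=0 .
$$

*Proof.* Choose $\eta\in(0,1/2)$ such that $\kappa=\rho/((1-2\eta)(1-\eta))<1$. By stationarity and (4),
$$
q_N(w)=\mathbb P(W_k+S_k>w)-\mathbb P(W_{k+1}>w)\ge\mathbb P(W_k+S_k>w,\ Y_{k+1}\le w).
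$$
If job $k+1$ finds $r_N(w)\le1-\eta$, then $Y_{k+1}\le w$ with conditional probability at least $\eta$. Also, $W_{k+1}>w$ implies $W_k+S_k>w$. It follows that
$$
\mathbb P(W_N>w)\le q_N(w)/\eta+\mathbb P(r_N(w)>1-\eta).\tag{7}
$$
The last term is at most $\epsilon_N=\mathbb P(r_N(0)>1-\eta)$, which tends to zero by Proposition 2 because $\rho<1-\eta$. Integrating (7) over $[0,w]$ gives
$$
\limsup_N\mathbb P(W_N>w)\le\frac{\mathbb E[S]}{\eta w},\tag{8}
$$
which proves tightness.

Now assume (M). At time $0$, $Nr_N(w)$ counts the jobs that have arrived and will be in service at time $w$. We split these jobs into two groups.

- For a job with waiting time at most $(1-\eta)w$, the arrival time plus the size exceeds $\eta w$. The number of past arrivals with the latter property is Poisson with mean $\lambda N\mathbb E[(S-\eta w)^+]\le\lambda N\mathbb E[S^{1+\delta}](\eta w)^{-\delta}$.
- By Little's law, the expected number of the other jobs is at most $\rho N\,\mathbb P(W_N>(1-\eta)w)$.

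If $r_N(w)>1-\eta$, then the first group has at least $\eta N$ members or the second has at least $(1-2\eta)N$. A Poisson variable with mean $m$ is at least $j$ with probability at most $(em/j)^j$. Hence, for a constant $w_1$ that depends only on $\lambda,G,\delta$ and $\eta$,
$$
\mathbb P(r_N(w)>1-\eta)\le\Big(\frac{w_1}w\Big)^{\delta\eta N}+\frac\rho{1-2\eta}\,\mathbb P\big(W_N>(1-\eta)w\big).\tag{9}
$$
Let $v\ge w_1$, $L>v/(1-\eta)$ and $\delta\eta N>1$, and put $I=\int_v^L\mathbb P(W_N>w)\,dw$. Integrate (7) over $[v,L]$. Bound its last term by $\epsilon_N$ for $w\le v/(1-\eta)$ and by (9) for larger $w$. Using (2), we get
$$
I\le\frac{\bar F_N(v)}{\lambda\eta}+v\epsilon_N+\frac{w_1}{\delta\eta N-1}+\kappa I .
$$
Since $I$ is finite, we may move $\kappa I$ to the left and let $L\to\infty$. This gives
$$
\limsup_N\mathbb E[(W_N-v)^+]\le\frac{\limsup_N\bar F_N(v)}{\lambda\eta(1-\kappa)}.
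$$
By (2), $\bar F_N(v)\le\rho\,\mathbb P(W_N>v/2)+\lambda\mathbb E[(S-v/2)^+]$. Together with (8), this yields a bound that does not depend on $A$ and tends to zero as $v\to\infty$. ∎

## 5 Analysis of the Waiting Time

### 5.1 Insensitivity with one id

**Theorem 1.** *Consider PD with any job size distribution and $\rho<1$. As $N\to\infty$, $W_N$ converges in distribution to a random variable $W$ with*
$$
\mathbb E[W]=\frac1\lambda\int_0^\rho\frac{x^d}{1-x^d}\,dx.\tag{10}
$$
*Equivalently, the limiting response time $R=W+S$ satisfies (1). Under (M), $\mathbb E[W_N]\to\mathbb E[W]$.*

*Proof.* By tightness, consider a subsequence along which $W_N$ converges in distribution to some $W$. Let $R=W+S$ with $S$ independent of $W$, and let $\bar F_R$ be its complementary cdf. The function $v\mapsto\mathbb E[S\wedge(v+S-w)^+]$ is bounded and continuous. By Lemma 1, $\bar F_N(w)$ therefore converges to
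$$
\bar F(w)=\lambda\int_w^\infty\big(\bar F_R(y)-\mathbb P(W>y)\big)\,dy,\tag{11}
$$
and $\bar F(0)=\rho$.

Job $k+1$ finds the stored server with workload $M_N=(W_k+S_k-\tau)^+$, where the interarrival time $\tau$ has mean $1/(\lambda N)$. Thus $M_N$ converges in distribution to $R$. The job waits more than $w$ exactly when the stored server and all $d$ probes have workload above $w$. By Proposition 2,
$$
\mathbb P(W_N>w)=\mathbb E\big[1\{M_N>w\}\,r_N(w)^d\big]=\mathbb P(M_N>w)\,\bar F(w)^d+o(1).
$$
Passing to the limit at continuity points and using right-continuity, we get for all $w\ge0$
$$
\mathbb P(W>w)=\bar F(w)^d\,\bar F_R(w).\tag{12}
$$
By (11) and (12), the Lipschitz function $\bar F$ satisfies, almost everywhere,
$$
\bar F'(w)=-\lambda\big(1-\bar F(w)^d\big)\bar F_R(w).\tag{13}
$$
As $\bar F$ decreases from $\rho$ to $0$, the substitution $x=\bar F(w)$ gives
$$
\mathbb E[R]=\int_0^\infty\bar F_R(w)\,dw=\frac1\lambda\int_0^\infty\frac{-\bar F'(w)}{1-\bar F(w)^d}\,dw=\frac1\lambda\int_0^\rho\frac{dx}{1-x^d}.
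$$
Expanding the integrand gives (1), and subtracting $\mathbb E[S]=\rho/\lambda$ gives (10).

It remains to show that the limit does not depend on the subsequence. By (12),
$$
\bar F_R(w)=\bar G(w)+\int_{[0,w]}\bar F(w-s)^d\,\bar F_R(w-s)\,dG(s).\tag{14}
$$
Take two limits, and let $\alpha(w)$ and $\beta(w)$ be the supremum distances on $[0,w]$ between their functions $\bar F$ and $\bar F_R$, respectively. Equation (14) gives $\beta\le d\alpha+\rho^d\beta$, and (13) gives $\alpha(w)\le\lambda\int_0^w(d\alpha(y)+\beta(y))\,dy$. Gronwall's lemma yields $\alpha=\beta=0$, and (12) then determines $W$. Convergence of the means under (M) follows from Proposition 3. ∎

**Remark 2.** The formula has a simple reading. Whenever a job lifts its server across level $w$, the following jobs wait more than $w$ until a probe finds a server below that level. Their mean number is $\bar F(w)^d/(1-\bar F(w)^d)$, however large the first job was. Such crossings occur at rate $-\bar F'(w)$ per server. Integrating the product over $w$ removes the shape of $\bar F$. Only the mean is insensitive: the distribution of $W$ depends on $G$ through (14).

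### 5.2 A lower bound for all probing policies

Put $a=d(1-\rho)$ and $\theta=\lambda d$. Let $S^{*k}$ be a sum of $k$ independent job sizes, with $S^{*0}=0$. Define
$$
U(w)=\sum_{k\ge0}\mathbb P(S^{*k}\le w),\qquad K(w)=\int_{[0,w]}e^{\theta(w-s)}\,dU(s).
$$
The renewal function $U$ is finite, vanishes for $w<0$, and has a unit jump at $0$. The renewal equation and Fubini's theorem give
$$
U(w)-\mathbb E[U(w-S)]=1\{w\ge0\},\qquad K(w)=U(w)+\theta\int_0^wK(y)\,dy.\tag{15}
$$
Let $W^*$ be a random variable with cdf
$$
H^*(w)=1\wedge aK(w),\qquad w\ge0.
$$
It is bounded by $w^*=\inf\{w\ge0:aK(w)\ge1\}$, and it is zero exactly when $d(1-\rho)\ge1$.

**Theorem 2.** *Take any job size distribution, $\rho<1$, and for each $N$ a probing policy in a stationary regime. If the mean number $A_N$ of stored ids is $o(N)$, then*
$$
\limsup_{N\to\infty}\mathbb P(W_N\le w)\le H^*(w)\quad\text{for all }w\ge0 .
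$$
*In particular, $\liminf_N\mathbb E[W_N]\ge\mathbb E[W^*]$.*

The idea is that a server found with workload $v$ can accept on average $U(w-v)$ jobs that wait at most $w$. A memory of $o(N)$ ids adds a negligible amount to this supply, because the stored servers together work at rate $o(N)$.

*Proof.* Let $u\ge0$ be bounded and Lipschitz on $[0,\infty)$, with Lipschitz constant $\ell$. Let $\Phi(t)$ be the sum of $u$ over the workloads of the stored servers. Between arrivals, $\Phi$ grows at mean rate at most $\ell A_N$. At an arrival, it grows by at most the sum of $u$ over the $d$ probes, minus $u(W_N)-u(W_N+S)$, since forgetting a server cannot increase $\Phi$. As $\Phi$ is bounded and stationary, its mean change is zero. Hence
$$
\mathbb E[u(W_N)-u(W_N+S)]\le d\,\mathbb E[u(V_N)]+\frac{\ell A_N}{\lambda N}.\tag{16}
$$

Next, $W_N$ is independent of $S$, so $q_N(y)=H_N(y)-\mathbb E[H_N(y-S)]$. The sum $\sum_k\mathbb E[q_N(y-S^{*k})]$ therefore telescopes to $H_N(y)$. By Lemma 1, $F_N(y)=1-\rho+\lambda\int_0^yq_N(z)\,dz$ for $y\ge0$. Consequently
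$$
d\,\mathbb E[U(y-V_N)]=d\sum_{k\ge0}\mathbb E[F_N(y-S^{*k})]=aU(y)+\theta\int_0^yH_N(z)\,dz.\tag{17}
$$

Apply (16) to $u(v)=\int_w^{w+\varepsilon}U(y-v)\,dy$, for which $\ell\le U(w+\varepsilon)$. By (15) and (17),
$$
\int_w^{w+\varepsilon}H_N(y)\,dy\le\int_w^{w+\varepsilon}\Big(aU(y)+\theta\int_0^yH_N(z)\,dz\Big)dy+\frac{U(w+\varepsilon)A_N}{\lambda N}.
$$
By Helly's theorem, every subsequence has a further subsequence along which $H_N$ converges, at continuity points, to a nondecreasing right-continuous function $H$. Pass to this limit, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. This gives
$$
H(w)\le aU(w)+\theta\int_0^wH(z)\,dz .
$$
By (15), $aK$ satisfies this relation with equality, so Gronwall's lemma gives $H\le aK$. Along the subsequence, $\limsup H_N(w)\le H(w)\le H^*(w)$ for every $w$. This proves the first claim, and Fatou's lemma gives the second. ∎

At $w=0$ the bound says that a fraction at least $1-d(1-\rho)$ of the jobs must wait. When $d(1-\rho)<1$, this is the waiting probability $\pi_0\rho^d$ found in [7] for continuous probing. A memory of idle servers can thus match the bound at level zero. We now match it at all levels simultaneously.

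### 5.3 Attaining the bound

**Theorem 3.** *Consider LLR with memory size $A$, any job size distribution and $\rho<1$. With $C=\frac12d^2U(w^*)^2e^{\theta w^*}$,*
$$
\liminf_{N\to\infty}\mathbb P(W_N\le w)\ge H^*(w)-\frac CA\quad\text{for all }w\ge0.\tag{18}
$$
*Under (M), $\ \lim_{A\to\infty}\limsup_{N\to\infty}\big|\mathbb E[W_N]-\mathbb E[W^*]\big|=0$.*

*Proof.* Fix $w\ge0$ and put $u(v)=U(w-v)$. This function is nonincreasing, lies between $1$ and $U(w)$ on $[0,w]$, and vanishes beyond $w$. Consider a stationary arrival and define:

- $\Phi$, the sum of $u$ over the stored servers just before the arrival, and $D=(A-\Phi)^+$;
- $\Gamma$, the sum of $u$ over the distinct probed servers that are not stored;
- $\Delta=u(W_N)-u(W_N+S)$.

After the assignment, the sum of $u$ over all candidates is $\Phi+\Gamma-\Delta$. If only servers with $u=0$ are forgotten, this is the new value of $\Phi$. Otherwise all $A$ retained servers have workload at most $w$, and the new value is at least $A$. Between arrivals $\Phi$ does not decrease. So in both cases the value $D'$ seen by the next arrival satisfies
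$$
D'\le(D+\Delta-\Gamma)^+ .
$$
Square this inequality and use $\mathbb E[D'^2]=\mathbb E[D^2]$ and $|\Delta-\Gamma|\le d\,U(w)$. We get
$$
0\le2\,\mathbb E[D\Delta]-2\,\mathbb E[D\Gamma]+d^2U(w)^2 .
$$
By (15), the conditional mean of $\Delta$ given the state and the probes is $1\{W_N\le w\}$. If $W_N>w$, then all stored workloads exceed $w$ and $D=A$. Hence $\mathbb E[D\Delta]=\mathbb E[D]-A\,\mathbb P(W_N>w)$. Let $\gamma_N$ be the conditional mean of $\Gamma$ given the state. Since $0\le D\le A$,
$$
\mathbb P(W_N>w)\le\mathbb E[(1-\gamma_N)^+]+\frac{d^2U(w)^2}{2A}.\tag{19}
$$

A given server is probed with probability $d/N+O(N^{-2})$, and only $A$ servers are stored. Therefore
$$
\gamma_N=\frac dN\sum_{i=1}^NU(w-X_i)+O(1/N)=d\int_{[0,w]}\big(1-r_N(w-s)\big)\,dU(s)+O(1/N).
$$
By Proposition 2 and dominated convergence, $\gamma_N-d\,\mathbb E[U(w-V_N)]\to0$ in $L^1$. Put $\underline H(w)=\liminf_NH_N(w)$. From (17), (19) and Fatou's lemma,
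$$
\underline H(w)\ge1\wedge\Big(aU(w)+\theta\int_0^w\underline H(y)\,dy\Big)-\frac{d^2U(w)^2}{2A}.
$$
For $w\le w^*$, (15) gives $H^*(w)=1\wedge\big(aU(w)+\theta\int_0^wH^*(y)\,dy\big)$. Thus $g=(H^*-\underline H)^+$ satisfies
$$
g(w)\le\frac{d^2U(w^*)^2}{2A}+\theta\int_0^wg(y)\,dy,\qquad 0\le w\le w^*.
$$
Gronwall's lemma proves (18) on $[0,w^*]$. It extends to larger $w$ because $H^*(w^*)=1$ and $\underline H$ is nondecreasing.

For the means, (18) gives for every $v>0$
$$
\limsup_N\mathbb E[W_N]\le\mathbb E[W^*]+\frac{vC}A+\limsup_N\mathbb E[(W_N-v)^+].
$$
Let $A\to\infty$ and then $v\to\infty$, using Proposition 3. Theorem 2 supplies the matching lower bound. ∎

Recall that $S'$ is larger than $S$ in the convex order if $\mathbb E[f(S')]\ge\mathbb E[f(S)]$ for all convex $f$. The two then have the same mean.

**Corollary 1.** *For fixed $\lambda$ and $d$, $\mathbb E[W^*]$ is nonincreasing in the convex order of the job size distribution. Among all distributions with a given mean, deterministic job sizes maximize it.*

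*Proof.* Since $K$ is nondecreasing,
$$
\mathbb E[W^*]=\max_{t\ge0}\int_0^t\big(1-aK(w)\big)\,dw=\max_{t\ge0}\Big\{t-\frac{1-\rho}\lambda\sum_{k\ge0}\mathbb E\big[(e^{\theta(t-S^{*k})}-1)^+\big]\Big\}.
$$
The function $s\mapsto(e^{\theta(t-s)}-1)^+$ is convex, and the convex order is preserved by independent sums. For each $t$, the expression in braces is therefore nonincreasing in the convex order. The last claim follows from Jensen's inequality. ∎

## 6 Numerical Example

Take $d=2$ and $\mathbb E[S]=1$. For PD, (10) becomes $\mathbb E[W]=\operatorname{artanh}(\rho)/\rho-1$. For the optimum, (15) gives
$$
\mathbb E[W^*]=w^*-\frac a\theta\big(K(w^*)-U(w^*)\big).
$$
Here $K(w)=((1+\theta)e^{\theta w}-1)/\theta$ for exponential job sizes, and $K(w)=\sum_{0\le k\le w}e^{\theta(w-k)}$ for deterministic ones.

Table 1 compares these values with the cavity values of LL(2) with the continuous probing (CP) scheme of [7]. That scheme also sends two random probes per job, and has unlimited memory for idle servers. For exponential job sizes its mean waiting time is $-\log(1-p)/p-1$, where $p=2\rho-1$. The Pareto column follows from (3).

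| $\rho$ | CP, exponential | CP, Pareto shape $3/2$ | PD, any job sizes | Optimum, deterministic | Optimum, exponential |
|---|---|---|---|---|---|
| 0.80 | 0.527 | $\infty$ | 0.373 | 0.198 | 0.136 |
| 0.90 | 1.012 | $\infty$ | 0.636 | 0.450 | 0.341 |
| 0.99 | 2.992 | $\infty$ | 1.673 | 1.426 | 1.297 |

*Table 1: Mean waiting time in the large-scale limit for $d=2$, computed from the formulas above.*

## 7 The Large-Scale Limit Under Heavy Traffic

Fix $d$ and a job size distribution with mean one, so that $\rho=\lambda$. We let $\lambda\to1^-$ after $N\to\infty$.

**Theorem 4.** *Let $W$ be the limiting waiting time of PD, and let $c_d=\int_0^1\frac{1-t^{1/d}}{1-t}\,dt$. As $\lambda\to1^-$,*
$$
\mathbb E[W]=\frac1d\Big(\log\frac1{d(1-\lambda)}-c_d\Big)+o(1),
$$
$$
\mathbb E[W^*]=\frac1d\Big(\log\frac1{d(1-\lambda)}-1+\log\big(1-\mathbb E[e^{-dS}]\big)\Big)+o(1).
$$
*In particular, $\mathbb E[W]-\mathbb E[W^*]$ converges to a finite constant.*

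*Proof.* Substituting $t=x^d$ in (10) gives
$$
\mathbb E[W]=\frac1{\lambda d}\Big(-\log(1-\lambda^d)-\int_0^{\lambda^d}\frac{1-t^{1/d}}{1-t}\,dt\Big),
$$
which proves the first expansion.

As $w\to\infty$, $e^{-\theta w}K(w)$ increases to $\psi(\theta)=1/(1-\mathbb E[e^{-\theta S}])$, uniformly in $\theta\in[d/2,d]$. Put $L=-\theta^{-1}\log(a\psi(\theta))$, which tends to infinity. Then $aK(L+y)\le e^{\theta y}$, and $aK(L+y)\to e^{dy}$ for every fixed $y$. Write
$$
\mathbb E[W^*]=L-\int_{-L}^0aK(L+y)\,dy+\int_0^\infty\big(1-aK(L+y)\big)^+dy .
$$
The first integral tends to $1/d$ by dominated convergence. The second tends to zero, because $K$ is nondecreasing and, for each $y>0$, eventually $aK(L+y)>1$. Finally, replacing $\theta=\lambda d$ by $d$ changes $L$ by $o(1)$. ∎

For $d=2$ and exponential job sizes the constant is about $0.40$. The leading term remains optimal even if the dispatcher sees job sizes in advance.

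**Proposition 4.** *Consider probing policies with $A_N=o(N)$ in which the assignment may also depend on the size of the arriving job. Then*
$$
\liminf_{\lambda\to1^-}\ \liminf_{N\to\infty}\frac{\mathbb E[W_N]}{-\log(1-\lambda)}\ge\frac1d .
$$

*Proof.* Neither (2) nor (16) uses the independence of $W_N$ and $S$. With $u(v)=(w-v)^+$, they give
$$
F_N(w)\le1-\lambda+A_N/N+\theta\int_0^wF_N(y)\,dy.
$$
Hence $F_N(w)\le(1-\lambda+A_N/N)e^{dw}$. For $s>0$ we also have
$$
\lambda s\,\mathbb P(W_N\le w,\ S>s)\le\lambda\int_0^{w+s}q_N(y)\,dy\le F_N(w+s).
$$
Therefore
$$
\limsup_N\mathbb P(W_N\le w)\le G(s)+\frac{(1-\lambda)e^{d(w+s)}}{\lambda s}.
$$
For $w=\frac{1-\varepsilon}d\log\frac1{1-\lambda}$, the last term vanishes as $\lambda\to1^-$. The limit in the statement is thus at least $(1-G(s))(1-\varepsilon)/d$. Let $s$ and $\varepsilon$ tend to zero. ∎

## 8 Conclusions and Future Work

The reduction of memory to a smaller arrival rate, found in [7], is specific to storing idle servers. Remembering the previous destination makes the limiting mean response time of LL($d$) independent of the shape of the job size distribution. Among probing policies with $o(N)$ stored ids, the best limiting waiting time distribution is $H^*$, and LLR approaches it as the memory grows. In heavy traffic, all ids beyond the first are together worth only an additive constant.

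Two questions remain open. The first is whether insensitivity survives when the stored id may also be overwritten by messages from idle servers. The monotonicity used in Section 4 is lost in that case. The second is the optimal delay for general job sizes when probes reveal only queue lengths. Theorem 2 still applies there, but we do not expect it to be sharp.
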